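\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Wone}{\ensuremath{\mathrm{W}[1]}}
\newcommand{\pscsp}{\textnormal{\textsc{$p$-Size-CSP}}}
\newcommand{\phhs}{\textnormal{\textsc{$p$-W-Hypergraphs-Hitting-Set}}}
\newcommand{\pcode}{\textnormal{\textsc{$p$-Perfect-Code}}}

\title{A Short Proof that Uniform CSP Parameterized by Solution Size is in W[1]}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Majdoddin's theorem (2018) that the uniform Constraint Satisfaction Problem (CSP), parameterized by solution size, belongs to \Wone. Here \emph{uniform} means that the domain and all tuples of all relations are listed in the input, and the \emph{size} of a solution counts the variables that avoid a distinguished value $\bm 0$. The domain, the arities and the relations are otherwise arbitrary.

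A one-line recursion gives a positive weight to each satisfying assignment of a constraint. The weights define a score that is $1$ when the constraint is satisfied and at most $0$ when it is violated. A guessed solution is therefore verified by a single equation, whose terms are read from precomputed tables. This replaces the covering sets, the M\"obius inversion and the extremal argument of the original proof. The only result we use without proof is the machine characterization of \Wone\ by Chen, Flum and Grohe (2005).
\end{abstract}

\section{Introduction}

An instance of the Constraint Satisfaction Problem (CSP) has a finite set $V$ of variables, a finite domain $D$, and a list of constraints $R(v_1,\dots,v_r)$, where $R\subseteq D^r$ and the variables $v_1,\dots,v_r\in V$ need not be distinct. An \emph{assignment} gives the variables values from $D$. It \emph{satisfies} such a constraint if the values of $v_1,\dots,v_r$ form a tuple of $R$. Following Kolaitis and Vardi \cite{KV00}, the problem is called \emph{uniform} when the domain and the relations are not fixed in advance, but are written out in the input.

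Fix an element $\bm 0\in D$. The \emph{size} of an assignment counts the variables whose value differs from $\bm 0$. We consider the following problem.

\begin{center}
\fbox{\begin{tabular}{r p{0.7\textwidth}}
\multicolumn{2}{l}{\pscsp}\\[3pt]
\textit{Instance:} & A CSP instance in which $V$, $D\ni\bm 0$ and the tuples of every relation are listed, and an integer $k\ge 0$.\\
\textit{Parameter:} & $k$.\\
\textit{Problem:} & Does some assignment of size exactly $k$ satisfy all the constraints?
\end{tabular}}
\end{center}

\noindent
Its Boolean case can be phrased in terms of sets.

\begin{center}
\fbox{\begin{tabular}{r p{0.7\textwidth}}
\multicolumn{2}{l}{\phhs}\\[3pt]
\textit{Instance:} & A finite set $X$, subsets $X_1,\dots,X_m$ of $X$, for each $i$ a listed family $E_i$ of subsets of $X_i$, and an integer $k\ge 0$.\\
\textit{Parameter:} & $k$.\\
\textit{Problem:} & Does some $k$-element set $B\subseteq X$ have $B\cap X_i\in E_i$ for all $i$?
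\end{tabular}}
\end{center}

Our contribution is a simpler proof of the main theorem of Majdoddin \cite{Maj18}, and hence of its corollary.

\begin{theorem}[\cite{Maj18}]\label{thm:main}
$\pscsp\in\Wone$.
\end{theorem}

\begin{corollary}[\cite{Maj18}]\label{cor:hyper}
$\phhs\in\Wone$.
\end{corollary}

To place a problem in \Wone, it suffices to preprocess the input in fpt time, and then to guess and verify a solution in a number of steps that depends on $k$ alone (Section~\ref{sec:machine}). The difficulty is that the verifier has no time to visit the constraints one by one.

Cesati \cite{Ces02} overcame this difficulty for \pcode, which Downey and Fellows \cite{DF95} had shown to be \Wone-hard. He checks that the closed neighborhoods of the $k$ guessed vertices are pairwise disjoint, and that their sizes add up to the number of vertices. In CSP terms, this handles Boolean constraints of the form ``exactly one of these variables is $1$''. For fixed finite families of relations, the complexity of the problem was studied by Marx \cite{Mar05} over the Boolean domain and by Bulatov and Marx \cite{BM14} over larger domains. Majdoddin \cite{Maj17} used inclusion--exclusion to extend Cesati's result to Boolean relations whose tuples have a bounded number of ones, and later proved the general theorem \cite{Maj18}.

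The proof in \cite{Maj18} is the only earlier proof of Theorem~\ref{thm:main} that we know. It collects the assignments $T$ that violate a constraint but cover, in the inclusion order, an assignment satisfying it. For each such $T$ and each such constraint it builds a poset, on which it defines weights by M\"obius inversion. The verifier tests one equation for every such $T$ contained in the guess. A violated constraint may contribute too much to one of these equations, as well as too little. Soundness therefore rests on an extremal choice of $T$, for which the errors cannot cancel.

We arrange that a violated constraint always contributes too little. Each constraint gets a score that is $1$ if it is satisfied and at most $0$ if it is not (Lemma~\ref{lem:score}), and the verifier only tests whether the total score equals the number of constraints. There is one positive weight per satisfying assignment of a constraint, and one equation in all. The sets $T$, their posets, the M\"obius function and the extremal choice are not needed.

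The surrounding framework is that of \cite{Maj18}, which in turn builds on \cite{Ces02}. From it we take the encoding of assignments as sets, the idea of choosing weights recursively so that a satisfied constraint contributes $1$, the exchange of summations, and the use of tries on a random access machine. The new ingredient is the factor $1-|S\setminus A|$ in the score \eqref{eq:score}, together with the weights that match it. Taken by itself the factor is classical: it is the lower bound that Boole's inequality (the first Bonferroni inequality) gives for the indicator of $S\setminus A=\varnothing$.

Background on parameterized complexity can be found in \cite{FG06}.

\paragraph{Notation}
We write $[N]$ for $\{1,\dots,N\}$ and $\subsetneq$ for proper inclusion. An empty sum is $0$.

\section{A Machine Model for \texorpdfstring{\Wone}{W[1]}}\label{sec:machine}

We work with the random access machines of \cite{CFG05,FG06}. Their registers hold nonnegative integers and can be addressed indirectly. They can add, subtract (with negative results replaced by $0$) and halve, and each instruction costs one step. A \emph{nondeterministic} RAM, or NRAM, can also guess, in one step, an integer between $0$ and a bound that it has computed. It accepts an input if some run accepts.

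\begin{definition}
Let $\kappa$ be a parameterization. For an input $z$, write $n=|z|$ and $k=\kappa(z)$. An NRAM program is \emph{tail-nondeterministic $\kappa$-restricted} if there are computable functions $f,q$ and a polynomial $p$ such that, in every run on every input,
\begin{itemize}
\item the number of steps, the addresses of the registers used, and the numbers stored are all at most $f(k)\,p(n)$, and
\item every guess is made within the last $q(k)$ steps.
\end{itemize}
\end{definition}

\begin{theorem}[Chen, Flum and Grohe \cite{CFG05}]\label{thm:nram}
A problem with parameterization $\kappa$ belongs to \Wone\ exactly when some tail-nondeterministic $\kappa$-restricted NRAM program decides it.
\end{theorem}

\section{Families of Sets}

Let $E$ be a finite family of finite sets. Define the \emph{weight} of each $U\in E$, in order of increasing cardinality, by
\begin{equation}\label{eq:weight}
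\lambda(U) := 1+\sum_{A\in E,\ A\subsetneq U}\bigl(|U\setminus A|-1\bigr)\,\lambda(A).
\end{equation}
Define the \emph{score} of an arbitrary finite set $S$ by
\begin{equation}\label{eq:score}
\sigma(S) := \sum_{A\in E,\ A\subseteq S}\bigl(1-|S\setminus A|\bigr)\,\lambda(A).
\end{equation}

\begin{lemma}\label{lem:score}
\textup{(a)} $1\le\lambda(U)\le|U|!$ for all $U\in E$.

\noindent
\textup{(b)} If $S\in E$, then $\sigma(S)=1$. If $S\notin E$, then $\sigma(S)\le 0$.
\end{lemma}

\begin{proof}
(a) We use induction on $u=|U|$. All summands in \eqref{eq:weight} are nonnegative, so $\lambda(U)\ge1$. Since $U$ has $\binom ud$ subsets $A$ with $|U\setminus A|=d$,
\[
\lambda(U)\le 1+\sum_{d=1}^{u}\binom ud(d-1)\,(u-d)!
=1+u!\sum_{d=1}^{u}\Bigl(\frac1{(d-1)!}-\frac1{d!}\Bigr)=u!.
\]

(b) Suppose $S\in E$. The summand of \eqref{eq:score} with $A=S$ is $\lambda(S)$, and by \eqref{eq:weight} the others add up to $1-\lambda(S)$. Suppose $S\notin E$. Then every $A$ in \eqref{eq:score} has $|S\setminus A|\ge1$ and $\lambda(A)>0$, so no summand is positive.
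\end{proof}

For example, the Boolean constraint $x=y=z$ corresponds to $E=\{\varnothing,\{x,y,z\}\}$. The two weights are $1$ and $3$. The subsets of $\{x,y,z\}$ with $0,1,2,3$ elements have scores $1,0,-1,1$, respectively.

\section{\texorpdfstring{$p$-Size-CSP is in \Wone}{p-Size-CSP is in W[1]}}

Consider an instance of \pscsp\ of length $n$, with parameter $k$ and constraints $C_1,\dots,C_m$. Put $X:=V\times(D\setminus\{\bm 0\})$. We represent an assignment by the set of pairs $(v,d)\in X$ such that $v$ receives the value $d$. The assignments to $V$ of size $k$ are then the $k$-element subsets of $X$ in which no variable occurs twice.

Let $V_i$ be the set of variables of $C_i$, and put $X_i:=V_i\times(D\setminus\{\bm 0\})$. Let $E_i$ be the family of all assignments to $V_i$ of size at most $k$ that satisfy $C_i$, viewed as subsets of $X_i$. For every assignment $B$ to $V$ of size $k$,
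\begin{equation}\label{eq:trace}
B\text{ satisfies }C_i\iff B\cap X_i\in E_i .
\end{equation}
The family $E_i$ can be read off the listed relation of $C_i$ in polynomial time. A tuple that gives two different values to a repeated variable is discarded. Every other tuple is an assignment to $V_i$, and we keep one copy of it if its size is at most $k$. In particular, $|E_i|\le n$.

Let $\lambda_i$ and $\sigma_i$ be the weight and the score for the family $E_i$. For $A\subseteq X$ and $x\in X$, define
\[
a[A]:=\sum_{i\,:\,A\in E_i}\lambda_i(A),
\qquad
b[A,x]:=\sum_{i\,:\,A\in E_i,\ x\in X_i}\lambda_i(A).
\]
These numbers vanish unless $A\in E_1\cup\dots\cup E_m$. By Lemma~\ref{lem:score}(a), they lie between $0$ and $m\cdot k!$.

\begin{lemma}\label{lem:test}
An assignment $B$ to $V$ of size $k$ satisfies all the constraints if and only if
\begin{equation}\label{eq:test}
\sum_{A\subseteq B}a[A]\;=\;m+\sum_{A\subseteq B}\ \sum_{x\in B\setminus A}b[A,x].
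\end{equation}
\end{lemma}

\begin{proof}
Every member of $E_i$ is a subset of $X_i$, so
\[
\sigma_i(B\cap X_i)=\sum_{A\in E_i,\ A\subseteq B}\Bigl(\lambda_i(A)-\sum_{x\in (B\setminus A)\cap X_i}\lambda_i(A)\Bigr).
\]
Summing over $i$ gives
\[
\sum_{i=1}^m\sigma_i(B\cap X_i)=\sum_{A\subseteq B}\Bigl(a[A]-\sum_{x\in B\setminus A}b[A,x]\Bigr).
\]
Thus \eqref{eq:test} says that the $m$ scores add up to $m$. By \eqref{eq:trace} and Lemma~\ref{lem:score}(b), the $i$th score is $1$ if $B$ satisfies $C_i$, and at most $0$ otherwise. So the total is $m$ exactly when $B$ satisfies every constraint.
\end{proof}

It remains to evaluate \eqref{eq:test} on an NRAM.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The program has a deterministic part followed by a nondeterministic part.

\emph{Deterministic part.} Identify $X$ with $[N]$, where $N\le n^2$, and store the variable of each $x\in X$ in an array. Compute the families $E_i$, and compute the weights $\lambda_i$ by \eqref{eq:weight}. Each product in \eqref{eq:weight} takes at most $n$ additions.

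Store $a$ and $b$ in a trie, in which a set is spelled by its elements in increasing order. The node of a set $A$ is a block of $2N+1$ consecutive registers, initially $0$. It holds $a[A]$, the $N$ values $b[A,x]$, and $N$ child pointers, where the pointer $0$ means that the child is absent. Given the address of the block, any of these is reached in $O(1)$ steps by adding an offset. Start with the root, which is the node of $\varnothing$. For each $i$ and each $A\in E_i$, walk to the node of $A$, creating the missing nodes on the way. There, add $\lambda_i(A)$ to $a[A]$, and to $b[A,x]$ for every $x\in X_i$.

There are at most $n^2$ pairs $(i,A)$, and $|A|\le n$ for each of them, so the trie has at most $1+n^3$ nodes. Hence this part uses $n^{O(1)}$ steps and registers, and its numbers are at most $k!\cdot n^{O(1)}$.

\emph{Nondeterministic part.} Guess $x_1,\dots,x_k\le N$. Reject unless these numbers are positive, strictly increasing, and belong to distinct variables. Let $B:=\{x_1,\dots,x_k\}$. Run through the $2^k$ subsets $A\subseteq B$, and search for the node of each by following at most $k$ pointers. If there is no such node, then $A$ lies in no $E_i$ and contributes nothing to \eqref{eq:test}. Otherwise, add $a[A]$ to the left side of \eqref{eq:test}, and add the values $b[A,x]$ for $x\in B\setminus A$ to the right side. The two sides start at $0$ and $m$. Accept if they are equal at the end.

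By Lemma~\ref{lem:test}, some run accepts if and only if the instance has a satisfying assignment of size $k$. The nondeterministic part takes $O((k+1)2^k)$ steps, and its two sums never exceed $(k+1)\,2^k\,k!\,m$. So the program is tail-nondeterministic $\kappa$-restricted, and Theorem~\ref{thm:nram} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hyper}]
Here $X$, the sets $X_i$ and the families $E_i$ are given in the input. Delete from each $E_i$ the members with more than $k$ elements, and run the same program without the test for distinct variables.
\end{proof}

\end{document}
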